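\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\HSVT}{HSVT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bb}{\mathsf{b}}

\title{MetricCluster: Identifying Donor Subgroups\\ for Synthetic Control at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ClusterSC (Rho et al., 2025) selects donors for synthetic control by clustering their time series. Its main theorem concerns $n$ donors, observed over $T\ll n$ periods, whose latent variables form $k$ clusters that are $\varepsilon$-separated and are seen through an $L$-bilipschitz map. It bounds the number of misassigned donors by $O(k^2L^2\varepsilon n)$ when the noise level $s$ is $O(\sqrt{T/n})$. We show that under finite-variance noise the minimax number of misassigned donors is
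\[
\min\Big\{n,\; NL^4\varepsilon^2+\frac{s^2n\min\{n,rN\}}{\Gamma^2}\Big\},
\]
up to absolute constant factors and an additive $O(T)$. Here $N$ bounds the cluster sizes, $r$ is the rank of the signal, and $L^2\Gamma^2$ is the latent $(k-1)$-means cost. The upper bound is attained by a polynomial-time algorithm that learns a metric while it clusters. It holds at every noise level and for arbitrarily unbalanced clusters. Given the scale of the separation, the same algorithm removes the factor $\sqrt{k}$ from the center separation condition of Awasthi and Sheffet, for the task of classifying all but a small fraction of the points.
\end{abstract}

\section{Introduction}

Synthetic control (SC) estimates the untreated trajectory of a \emph{target unit} by a weighted combination of \emph{donor units} \citep{ag,rsc}. With individual-level data, the number of donors $n$ is far larger than the number of periods $T$, and many donors have little in common with the target. ClusterSC \citep{rho} therefore clusters the donors and runs SC inside the target's cluster.

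The method depends on finding the right clusters. The main result of \citet[Theorem 5.15]{rho} states that spectral denoising followed by $k$-means recovers the latent subgroups up to $O(k^2L^2\varepsilon n)$ donors. This guarantee weakens quickly as the number of subgroups grows. It also requires the noise level to vanish like $\sqrt{T/n}$, although individual records do not become less noisy when more of them are collected. How accurately can the subgroups be identified, and how much noise can be tolerated?

We make three contributions. First, we give a polynomial-time algorithm, MetricCluster, whose expected number of misassigned donors is
\begin{equation}\label{eq.intro}
O\big(NL^4\varepsilon^2+V+\sqrt{TV}\big),\qquad V=\frac{s^2n\min\{n,rN\}}{\Gamma^2}
\end{equation}
(Theorem \ref{thm.main}). For clusters of comparable size the first term is $O(L^4\varepsilon^2n/k)$. Thus $k^2$ is replaced by $1/k$, and the small quantity $L^2\varepsilon$ by its square. Second, we prove that both $NL^4\varepsilon^2$ and $V$ are unavoidable for every estimator (Theorem \ref{thm.lower}). Third, we obtain a guarantee for general data under the center separation condition of \citet{as} without its factor $\sqrt{k}$ (Corollary \ref{cor.center}). The algorithm takes the scale of the separation as an input, and we show that the factor $\sqrt{k}$ cannot be removed by an algorithm that is given only $k$.

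The main idea is to replace projection onto a subspace by a Mahalanobis metric. A projection gives the same weight to every direction it retains. Small clusters, however, lie far from the others, so the directions that separate them need little weight. Weighting each direction by a cluster size separates all the clusters with total weight at most $n$, whatever $k$ is. We show that an online learner can compete with this unknown metric.

Section \ref{sec.background} fixes notation and reviews earlier guarantees. Section \ref{sec.setup} states the model, and Section \ref{sec.algo} describes the algorithm. Section \ref{sec.theory} contains the upper and lower bounds, and Section \ref{sec.discussion} discusses what remains open.

\section{Donor Selection and Clustering Methods}\label{sec.background}

The donor matrix is $X\in\R^{n\times T}$, with rows $x_i$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,A'\rangle=\tr(A^\top A')$. For $Q\succeq0$, let $\|y\|_Q^2=y^\top Qy$. The standard basis vectors are $\bb_1,\bb_2,\dots$, and $\HSVT(X;q)$ is the truncation of $X$ to its $q$ largest singular values. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute.

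\textbf{ClusterSC.} In the model of Section \ref{sec.setup}, Theorem 5.15 of \citet{rho} assumes that $\varepsilon<0.1$, that
\[
L^2\le\min\Big\{\frac1{\sqrt{801}\,\varepsilon},\frac{\sqrt{1-\varepsilon^2}+\sqrt\varepsilon}{2\varepsilon+3\sqrt\varepsilon}\Big\},\qquad s=O\Big(\frac{\delta\sqrt T}{\sqrt n+\sqrt T}\Big),
\]
and that each optimal cluster of the signal has root mean square radius at least $1/160$. It gives error $O(k^2L^2\varepsilon n)$ with probability $1-\delta$. Its proof bounds the noise matrix by Gordon's theorem for Gaussian matrices. More recently, \citet{lee} treated donor selection as Bayesian variable selection, which is a different goal from recovering the latent partition.

\textbf{Clustering under Deterministic Separation.} The $\varepsilon$-separation condition is due to \citet{orss}. The work closest to ours is that of \citet{as}, which improves on \citet{kk}. Let the clusters have sizes $n_a$ and means $\mu_a$, and let $\bar M$ be the matrix that replaces each row of $X$ by its cluster mean. Their Theorem 3.1 assumes
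\begin{equation}\label{eq.as}
\|\mu_a-\mu_b\|\ge\beta\big(n_a^{-1/2}+n_b^{-1/2}\big)\min\big\{\sqrt k\,\|X-\bar M\|,\ \|X-\bar M\|_F\big\}
\end{equation}
with $\beta$ at least a large constant. It misclassifies an $O(\beta^{-2})$ fraction of each cluster, and $O(N/\beta^2)$ points in all. For noiseless data and small $L^2\varepsilon$, this already yields the first term of \eqref{eq.intro}. What we add is the optimal noise term, the removal of the smallness conditions, and the lower bounds. \citet{licao} give deterministic bounds for near-optimal solutions when the clusters lie in disjoint balls, which $\varepsilon$-separation does not require.

\textbf{Mixture Models.} For Gaussian noise and a common signal within each cluster, spectral clustering attains the optimal exponential error rate \citep{lzz}. \citet{am} allow the separation of two Gaussian components to depend on their own weights, but add a term of order at least $s\sqrt k$. For noise of bounded covariance, \citet{dkklt} and \citet{dklp} cluster at separation $s/\sqrt{w_{\min}}$, where $w_{\min}$ is the smallest mixing weight; the latter also allow each component its own noise level. In these results one small cluster raises the separation required of every pair. In ours, the requirement on a pair depends only on the sizes of its two clusters.

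\section{Problem Setup}\label{sec.setup}

We use the latent variable model of \citet{rho}, keeping only the assumptions needed for clustering.

\subsection{Model}\label{sec.model}

We observe $X=M+E$. The deterministic signal has $\rank(M)\le r$, where $1\le r\le T$. Its rows are $m_i=g(\theta_i)$ for unobserved $\Theta=(\theta_1,\dots,\theta_n)$ in a Euclidean space, and
\[
L^{-1}\|\theta_i-\theta_j\|\le\|m_i-m_j\|\le L\|\theta_i-\theta_j\|\qquad\text{for all }i,j.
\]
The noise rows $e_i$ are independent, with $\E e_i=0$ and $\E e_ie_i^\top\preceq s^2I$. This covers independent entries of variance $s^2$. It also allows heavy tails and serial correlation within a unit.

\subsection{Existence of Subgroups}

Let $\Delta_j^2(\Theta)$ be the optimal $j$-means cost of $\Theta$, and fix $k\ge2$.

\begin{definition}\label{def.sep}
$\Theta$ is \emph{$\varepsilon$-separated at level $\Gamma>0$} if $\Delta_{k-1}(\Theta)\ge L\Gamma$ and $\Delta_k(\Theta)\le\varepsilon L\Gamma$.
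\end{definition}

The usual condition $\Delta_k^2(\Theta)\le\varepsilon^2\Delta_{k-1}^2(\Theta)$ is the case $\Gamma=\Delta_{k-1}(\Theta)/L$. The definition thus only gives a name to the signal strength. Underestimating $\Gamma$ by a constant factor multiplies $\varepsilon$ by that factor.

Our goal is to estimate an optimal $k$-means partition $P^\Theta$ of $\Theta$. Let $N\le n$ be an integer upper bound on its cluster sizes, and put
\[
B=\min\{n,rN\},\qquad V=\frac{s^2nB}{\Gamma^2}.
\]
We place no lower bound on the cluster sizes.

For partitions $P,P'$ of $[n]$, let $\dist(P,P')$ be the least number of units whose removal makes the two partitions coincide. This distance satisfies the triangle inequality. It equals $n$ minus the maximum weight of a matching between the parts, with weights $|P_a\cap P'_b|$, so it can be computed in polynomial time. For partitions into $k$ parts, possibly empty,
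\[
\min_\sigma\sum_a|P_a\ominus P'_{\sigma(a)}|=2\dist(P,P'),
\]
where $\sigma$ ranges over permutations and $\ominus$ is symmetric difference. The left side is the loss of \citet{rho}. We will also use the following \emph{pairing bound}: if $\ell$ disjoint pairs of units are together in $P$ and apart in $P'$, then $\dist(P,P')\ge\ell$.

\section{MetricCluster Algorithm}\label{sec.algo}

The algorithm searches over the compact convex set of metrics
\[
\cQ=\big\{Q=Q^\top\in\R^{T\times T}:\ T^{-1}I\preceq Q\preceq2NI,\ \ \tr Q\le2B\big\}.
\]
The trace bound limits the effect of noise, and the bound $2NI$ limits the effect of variation within subgroups. The lower bound serves only to control the running time. There are two components.
\begin{itemize}
\item Algorithm \ref{alg.carve} partitions the donors in a fixed metric by repeatedly removing the most populated ball. Greedy selection of dense balls goes back to work on $k$-center with outliers \citep{ckmn}.
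\item Algorithm \ref{alg.main} stretches the metric in the directions along which the current parts are spread out. The update is online gradient ascent \citep{zink}. Regret minimization over matrices has been used in a related way in robust mean estimation \citep{dhl}.
\end{itemize}
For a partition $R$, let $\bar x_S$ be the mean of the rows in a part $S$, and define the scatter matrix
\[
A(R)=\sum_{S\in R}\sum_{i\in S}(x_i-\bar x_S)(x_i-\bar x_S)^\top .
\]

\begin{algorithm}[h]
\caption{Carve$(X;Q,\rho)$}\label{alg.carve}
\begin{algorithmic}
\STATE $U\leftarrow[n]$
\WHILE{$U\ne\emptyset$}
\STATE Let $S$ be a largest set of the form $\{i\in U:\|x_i-x_j\|_Q\le\rho\}$ with $j\in U$.
\STATE Output $S$ as a part, and set $U\leftarrow U\setminus S$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{MetricCluster$(X;k,\gamma,N,B)$}\label{alg.main}
\begin{algorithmic}
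\STATE \textbf{1. Initialize} $\rho=\gamma/16$, $\eta=(nT)^{-2}$, $\tau=n^4T^2$, and $Q_1=T^{-1}I$.
\STATE \textbf{2. Learn metrics}
\FOR{$t=1,\dots,\tau$}
\STATE $R_t\leftarrow\text{Carve}(X;Q_t,\rho)$
\STATE $Q_{t+1}\leftarrow$ the Frobenius projection of $Q_t+\eta A(R_t)/\rho^2$ onto $\cQ$
\ENDFOR
\STATE \textbf{3. Select} $\hat R\in\{R_1,\dots,R_\tau\}$ minimizing $\sum_t\dist(\hat R,R_t)$.
\STATE \textbf{4. Return} $\hat P$: keep the $k$ largest parts of $\hat R$ and add any other units to the largest part. If there are fewer than $k$ parts, pad with empty ones.
\end{algorithmic}
\end{algorithm}

To project onto $\cQ$, one diagonalizes the matrix and projects its eigenvalues onto the intersection of a box and a halfspace. The algorithm therefore uses polynomially many arithmetic operations and eigendecompositions. For donor selection, one can run it on the pre-intervention columns with the target as an extra row, and pass the other members of the target's part to any SC method. The model is then understood to describe those columns.

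\section{Theoretical Guarantees}\label{sec.theory}

We bound the error of Algorithm \ref{alg.main} (Section \ref{sec.upper}), prove a matching lower bound (Section \ref{sec.lower}), and compare the result with earlier guarantees (Section \ref{sec.compare}). Proofs not given here are in Appendix \ref{app.proofs}.

\subsection{Accuracy of Subgroup Identification}\label{sec.upper}

The proof of Theorem \ref{thm.main} has three steps. Some metric in $\cQ$ separates the subgroups (Section \ref{sec.metric}). This implies that the algorithm's error is bounded by a truncated residual, maximized over $\cQ$ (Section \ref{sec.learn}). Finally, that residual is small under our model (Section \ref{sec.noise}).

For a partition $P=\{P_1,\dots,P_k\}$, write $n_a=|P_a|$ and let $z(i)$ be the index of the cluster containing $i$.

\subsubsection{From cluster structure in $\Theta$ to a separating metric}\label{sec.metric}

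We first choose one representative row for each subgroup. Comparing with the partition that merges two clusters is an argument of \citet{orss}.

\begin{lemma}\label{lem.rep}
Let $\Theta$ be $\varepsilon$-separated at level $\Gamma$ with $\varepsilon\le1/2$. Put $P=P^\Theta$ and $\gamma=\Gamma/3$. There are rows $\mu_1,\dots,\mu_k$ of $M$ such that
\begin{equation}\label{eq.sep}
\|\mu_a-\mu_b\|\ge\frac{\gamma}{\sqrt{\min\{n_a,n_b\}}}\qquad\text{for all }a\ne b,
\end{equation}
and $\sum_i\|m_i-\mu_{z(i)}\|^2\le2L^4\varepsilon^2\Gamma^2$.
\end{lemma}

\begin{proof}
All $k$ clusters are nonempty because $\Delta_k(\Theta)<\Delta_{k-1}(\Theta)$. Let $c_a$ be the latent mean of $P_a$, and let $D_a^2=\sum_{i\in P_a}\|\theta_i-c_a\|^2$. Choose $i_a\in P_a$ with $\|\theta_{i_a}-c_a\|\le D_a/\sqrt{n_a}$, and set $\mu_a=m_{i_a}$. Then
\[
\sum_{i\in P_a}\|m_i-\mu_a\|^2\le L^2\big(D_a^2+n_a\|\theta_{i_a}-c_a\|^2\big)\le2L^2D_a^2 .
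\]
Summing over $a$ gives the second claim, since $\sum_aD_a^2\le\varepsilon^2L^2\Gamma^2$.

Let $\kappa^2=1/n_a+1/n_b$. Merging $P_a$ and $P_b$ raises the cost by $\|c_a-c_b\|^2/\kappa^2$ and leaves $k-1$ clusters. Hence $\|c_a-c_b\|\ge\kappa L\Gamma\sqrt{1-\varepsilon^2}$. By Cauchy--Schwarz, $D_a/\sqrt{n_a}+D_b/\sqrt{n_b}\le\kappa\varepsilon L\Gamma$. Therefore
\[
\|\mu_a-\mu_b\|\ge L^{-1}\|\theta_{i_a}-\theta_{i_b}\|\ge\kappa\Gamma\big(\sqrt{1-\varepsilon^2}-\varepsilon\big)\ge\kappa\Gamma/3 .\qedhere
\]
\end{proof}

The separation in \eqref{eq.sep} varies from pair to pair. The next lemma makes it uniform with a metric whose trace is bounded independently of $k$.

\begin{lemma}\label{lem.metric}
Let $P$ have $k$ nonempty clusters of sizes at most $N$. Suppose $\mu_1,\dots,\mu_k$ lie in a subspace of dimension at most $r$ and satisfy \eqref{eq.sep} for some $\gamma>0$. Then there is $Q^*\in\cQ$ with $\|Q^*-T^{-1}I\|_F\le n$ and $\|\mu_a-\mu_b\|_{Q^*}\ge\gamma$ for all $a\ne b$.
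\end{lemma}

\begin{proof}
Order the clusters so that $n_1\ge\dots\ge n_k$, and let $F_b=\mathrm{span}\{\mu_a-\mu_1:a\le b\}$. For $b\ge2$, let $v_b$ be a unit vector in $F_b$ orthogonal to $F_{b-1}$, or $v_b=0$ if $F_b=F_{b-1}$. Define
\[
Q_0=\sum_{b=2}^kn_bv_bv_b^\top .
\]
The nonzero $v_b$ are orthonormal, and there are at most $r$ of them. So $\|Q_0\|\le N$ and $\|Q_0\|_F\le\tr Q_0\le B\le n$. If $a<b$, then $\mu_a-\mu_b\in F_b$. This space is spanned by $v_2,\dots,v_b$, whose weights are all at least $n_b$. Thus
\[
\|\mu_a-\mu_b\|_{Q_0}^2\ge n_b\|\mu_a-\mu_b\|^2\ge\gamma^2 .
\]
Take $Q^*=Q_0+T^{-1}I$.
\end{proof}

\subsubsection{Competing with the separating metric}\label{sec.learn}

This step is deterministic. Let $P$, $\mu_a$, $\gamma$ and $Q^*$ be as in Lemma \ref{lem.metric}, and let $x_1,\dots,x_n$ be arbitrary points. With $\rho=\gamma/16$ and $w_i=x_i-\mu_{z(i)}$, define
\[
W=\max_{Q\in\cQ}\sum_{i=1}^n\min\big\{1,\|w_i\|_Q^2/\rho^2\big\}.
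\]
Given a partition $R$, \emph{label} each part $S$ by an index $a$ maximizing $|S\cap P_a|$. The \emph{impurity} of $R$ is
\[
\imp(R)=\sum_{S\in R}\big(|S|-\max_a|S\cap P_a|\big).
\]
In general a partition can have zero impurity and still split every cluster. The greedy rule prevents this.

\begin{lemma}\label{lem.carve}
If $Q\in\cQ$ and $R=\mathrm{Carve}(X;Q,\rho)$, then $\dist(R,P)\le2\imp(R)+4W$.
\end{lemma}

\begin{proof}
Call $i$ \emph{irregular} if $\|w_i\|_Q>\rho/2$. Let $u_a$ count the irregular units of $P_a$, so that $\sum_au_a\le4W$.

For each index $a$ that labels some part, let $S_a$ be the first part with that label, and let $U_a$ be the set $U$ just before $S_a$ is removed. The regular units of $P_a\cap U_a$ are pairwise within distance $\rho$ in $\|\cdot\|_Q$. If there are any, the ball around one of them contains them all. The greedy rule therefore gives $|S_a|\ge|P_a\cap U_a|-u_a$. Subtracting $|S_a\cap P_a|$ from both sides yields
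\[
|(P_a\cap U_a)\setminus S_a|\le|S_a\setminus P_a|+u_a .
\]
Remove the sets $(P_a\cap U_a)\setminus S_a$, and also every unit whose cluster differs from the label of its part. This removes at most $2\imp(R)+4W$ units. On the remaining units, both partitions consist of the sets $S_a\cap P_a$.
\end{proof}

The next lemma is the central step. It shows that whenever the impurity is large, the scatter matrix points from the current metric toward $Q^*$.

\begin{lemma}\label{lem.progress}
If $Q\in\cQ$ and $R=\mathrm{Carve}(X;Q,\rho)$, then $G=A(R)/\rho^2$ satisfies
\[
\langle G,Q^*-Q\rangle\ge12\imp(R)-20W\qquad\text{and}\qquad\|G\|_F\le nT .
\]
\end{lemma}

\begin{proof}
We first bound the scatter in the metric $Q$ from above. A part $S$ with label $a$ lies in a ball of radius $\rho$ for $\|\cdot\|_Q$. Let $y$ be the projection of $\mu_a$ onto this ball in the same norm. Every $i\in S$ has $\|x_i-y\|_Q\le2\rho$. If $i\in S\cap P_a$, then also $\|x_i-y\|_Q\le\|w_i\|_Q$, because the projection is nonexpansive and fixes $x_i$. The mean $\bar x_S$ minimizes the sum of squared distances, so
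\[
\sum_{i\in S}\|x_i-\bar x_S\|_Q^2\le4\rho^2|S\setminus P_a|+4\rho^2\sum_{i\in S\cap P_a}\min\big\{1,\|w_i\|_Q^2/\rho^2\big\}.
\]
Summing over the parts gives
\begin{equation}\label{eq.up}
\langle G,Q\rangle\le4\imp(R)+4W .
\end{equation}

Next we bound the scatter in the metric $Q^*$ from below. Let $J=\{i:\|w_i\|_{Q^*}\le4\rho\}$. Since $Q^*\in\cQ$, at most $W$ units lie outside $J$. Two units of $J$ from different clusters are at least $\gamma-8\rho=8\rho$ apart in $\|\cdot\|_{Q^*}$. So the units $i\in S\cap J$ with $\|x_i-\bar x_S\|_{Q^*}<4\rho$ all belong to one cluster. It follows that at least $|S|-\max_a|S\cap P_a|-|S\setminus J|$ units of $S$ are at distance $4\rho$ or more from $\bar x_S$. Summing over the parts gives
\begin{equation}\label{eq.down}
\langle G,Q^*\rangle\ge16\big(\imp(R)-W\big).
\end{equation}
Subtracting \eqref{eq.up} from \eqref{eq.down} proves the first claim.

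Finally, $Q\succeq T^{-1}I$ implies that each part lies in a Euclidean ball of radius $\rho\sqrt T$. Hence $\|G\|_F\le\tr G\le nT$.
\end{proof}

\begin{lemma}\label{lem.det}
The output of Algorithm \ref{alg.main} satisfies $\dist(\hat P,P)\le88W$.
\end{lemma}

\begin{proof}
Let $G_t=A(R_t)/\rho^2$. Projection onto $\cQ$ does not increase the distance to $Q^*$, so
\[
\|Q_{t+1}-Q^*\|_F^2\le\|Q_t-Q^*\|_F^2-2\eta\langle G_t,Q^*-Q_t\rangle+\eta^2n^2T^2 .
\]
Summing over $t$ and using $\|Q_1-Q^*\|_F\le n$,
\[
\frac1\tau\sum_t\langle G_t,Q^*-Q_t\rangle\le\frac{n^2}{2\eta\tau}+\frac{\eta n^2T^2}{2}=1 .
\]
By Lemma \ref{lem.progress}, the average impurity is at most $(1+20W)/12$. Lemma \ref{lem.carve} then gives
\[
\bar d:=\frac1\tau\sum_t\dist(R_t,P)\le\frac16+\frac{22}{3}W .
\]
Choose $t_0$ with $\dist(R_{t_0},P)\le\bar d$. By the triangle inequality and the choice of $\hat R$,
\[
\dist(\hat R,P)\le\frac1\tau\sum_t\dist(\hat R,R_t)+\bar d\le\frac1\tau\sum_t\dist(R_{t_0},R_t)+\bar d\le3\bar d\le\frac12+22W .
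\]
The left side is an integer. If it is nonzero, then $22W\ge1/2$. In either case $\dist(\hat R,P)\le44W$.

The units on which $\hat R$ and $P$ coincide lie in at most $k$ parts of $\hat R$. So at most $\dist(\hat R,P)$ units lie outside the $k$ largest parts, and Step 4 at most doubles the error.
\end{proof}

\subsubsection{Controlling the noise in every metric}\label{sec.noise}

The learned metrics depend on the noise, so we need a bound that is uniform over $\cQ$. Truncation makes this possible with only two moments. The proof adapts the symmetrization argument of \citet{lm} and the Gaussian rounding argument of \citet{dl}, both from heavy-tailed mean estimation.

\begin{lemma}\label{lem.noise}
Let $Z=\max_{Q\in\cQ}\sum_i\min\{1,\|e_i\|_Q^2/\rho^2\}$ and $\nu=2s^2nB/\rho^2$. Then
\[
Z\le2B\|E\|^2/\rho^2\qquad\text{and}\qquad\E Z\le8\nu+32\sqrt{T\nu}.
\]
Moreover, $Z\le2\E Z+\log(1/\delta)$ with probability at least $1-\delta$.
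\end{lemma}

The three steps combine to give our main result.

\begin{theorem}\label{thm.main}
In the model of Section \ref{sec.model}, let $\Theta$ be $\varepsilon$-separated at level $\Gamma$ with $\varepsilon\le1/2$, and let the clusters of $P^\Theta$ have sizes at most $N$. Let $\hat P$ be the output of Algorithm \ref{alg.main} with $\gamma=\Gamma/3$ and $B=\min\{n,rN\}$. Then
\begin{equation}\label{eq.mean}
\E\dist(\hat P,P^\Theta)\le C\big(NL^4\varepsilon^2+V+\sqrt{TV}\big).
\end{equation}
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq.tail}
\dist(\hat P,P^\Theta)\le C\big(NL^4\varepsilon^2+V+\sqrt{TV}+\log(1/\delta)\big).
\end{equation}
For every realization of the noise,
\begin{equation}\label{eq.path}
\dist(\hat P,P^\Theta)\le C\big(NL^4\varepsilon^2+B\|E\|^2/\Gamma^2\big).
\end{equation}
If an adversary inspects $X$ and replaces $\ell$ of its rows, each bound increases by at most $88\ell$.
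\end{theorem}

\begin{proof}
The representatives from Lemma \ref{lem.rep} lie in the row space of $M$, so Lemmas \ref{lem.metric} and \ref{lem.det} apply with $P=P^\Theta$. Here $w_i=(m_i-\mu_{z(i)})+e_i$. Every $Q\in\cQ$ satisfies
\[
\|w_i\|_Q^2\le4N\|m_i-\mu_{z(i)}\|^2+2\|e_i\|_Q^2 .
\]
Since $\rho=\Gamma/48$, it follows that
\begin{equation}\label{eq.master}
\dist(\hat P,P^\Theta)\le88W\le88\big(8\cdot48^2\,NL^4\varepsilon^2+2Z\big).
\end{equation}
Lemma \ref{lem.noise}, with $\nu=2\cdot48^2\,V$, now gives all three bounds. Replacing $\ell$ rows increases $W$ by at most $\ell$, because each summand lies in $[0,1]$.
\end{proof}

The theorem does not require $L^2\varepsilon$ to be small. For clusters of comparable size, its first term is $o(n)$ as soon as $L^4\varepsilon^2=o(k)$.

\subsection{Limits of Subgroup Identification}\label{sec.lower}

Fix $n,T,r,k,N,L,\varepsilon,s,\Gamma$. Let $\mathcal C$ be the class of instances that satisfy the hypotheses of Theorem \ref{thm.main} and have a unique optimal partition $P^\Theta$. Define
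\[
\mathcal R^*=\inf_{\hat P}\sup_{\mathcal C}\E\dist(\hat P,P^\Theta),\qquad\mathcal R=\min\{n,\ NL^4\varepsilon^2+V\}.
\]
The infimum is over all estimators. They may be randomized, may know the parameters, and may use unlimited computation.

\begin{theorem}\label{thm.lower}
Suppose $L\ge2$, $\varepsilon\le1/2$, $k\le n/2$, and $\max\{8,2n/k\}\le N\le n$. Then
\[
c\,\mathcal R-\tfrac12\ \le\ \mathcal R^*\ \le\ C(\mathcal R+T).
\]
In particular, $\mathcal R^*$ is of order $\mathcal R$ whenever $\mathcal R$ exceeds a sufficiently large constant multiple of $T$. The lower bound holds even if the entries of $E$ are i.i.d.\ and $g$ is bilipschitz on the whole latent space.
\end{theorem}

The two terms of $\mathcal R$ come from different constructions. For the first, $g$ moves a donor that is close to its own latent center to the midpoint between two observed centers. The separation condition leaves room for order $NL^4\varepsilon^2$ such donors. For the second, the centers are vertices of cross-polytopes. A single nonzero noise entry, in any of order $B/N$ coordinates, then makes a donor ambiguous.

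Some restriction on $L$ is needed, since for $L=1$ and $s=0$ exact $k$-means makes no errors. The additional assumption $|M_{i,t}|\le1$ of \citet{rho} can be met in both constructions by scaling $\Theta,M,s,\Gamma$ together, which leaves $\mathcal R$ unchanged.

\subsection{Improvement over Earlier Guarantees}\label{sec.compare}

\subsubsection{The ClusterSC setting}

Assume the hypotheses of \citet[Theorem 5.15]{rho}, with $T\le n$, and take $\Gamma=\Delta_{k-1}(\Theta)/L$. Their condition on the radii and Lemma \ref{lem.rep} give
\[
n/160^2\le\Delta_k^2(M)\le2L^4\varepsilon^2\Gamma^2,\qquad\text{so}\qquad n/\Gamma^2=O(L^4\varepsilon^2).
\]
For i.i.d.\ Gaussian noise, their condition on $s$ gives $\|E\|=O(\sqrt T)$ with probability $1-\delta$, by Gordon's theorem and Markov's inequality. Then \eqref{eq.path} yields
\[
\dist(\hat P,P^\Theta)=O\big((N+T)L^4\varepsilon^2\big)\qquad\text{in place of}\qquad O(k^2L^2\varepsilon n).
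\]
With only finite variance, $V=O(\delta^2TL^4\varepsilon^2)$. Markov's inequality for $Z$ in \eqref{eq.master} then gives $O(NL^4\varepsilon^2+TL^2\varepsilon)$ with probability $1-\delta$. If their condition on $s$ is relaxed to $s=O(1)$, the expected error is still $O(nL^4\varepsilon^2+T)$.

Part of this gain is available to the clustering step of ClusterSC itself, when Lloyd's method starts from an approximate $k$-means solution as in \citet{kk}. The following variant of \citet[Theorem 3.1]{as} needs no knowledge of $\Gamma$ or $N$.

\begin{proposition}\label{prop.kmeans}
Under the hypotheses of Theorem \ref{thm.main}, let $q\ge\min\{r,k\}$, and let $\tilde P$ be an $\alpha$-approximate $k$-means partition of the rows of $\HSVT(X;q)$. Then
\[
\dist(\tilde P,P^\Theta)\le C\alpha N\big(L^4\varepsilon^2+q\|E\|^2/\Gamma^2\big).
\]
\end{proposition}

This has $qN$ where \eqref{eq.path} has $B$, and the ratio can be of order $k$ for unbalanced clusters. Under finite-variance noise, spectral $k$-means also provably misses the minimax rate.

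\begin{proposition}\label{prop.fail}
For every $\alpha\ge1$, $T\ge1$ and even $n$, there is an instance with $k=2$ and i.i.d.\ noise entries on which Algorithm \ref{alg.main} has expected error $O(\alpha n/T+\sqrt{\alpha n})$. On this instance, with probability at least $1/e$, every $\alpha$-approximate $2$-means partition of $\HSVT(X;q)$, for every $q\ge1$, has error at least $n/2-1$.
\end{proposition}

\subsubsection{Center separation without the factor $\sqrt k$}

Lemma \ref{lem.det} makes no use of the latent variable model, so it also applies in the setting of \eqref{eq.as}.

\begin{corollary}\label{cor.center}
Let $X$ be any matrix. Let $P$ partition its rows into $k$ nonempty clusters with means $\mu_a$, and let $\bar M$ have rows $\mu_{z(i)}$. Suppose that $\beta,\sigma>0$, that $\|X-\bar M\|\le\sigma$, and that
\begin{equation}\label{eq.center}
\|\mu_a-\mu_b\|\ge\beta\sigma\big(n_a^{-1/2}+n_b^{-1/2}\big)\qquad\text{for all }a\ne b.
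\end{equation}
Then Algorithm \ref{alg.main} with $\gamma=\beta\sigma$ and $N=B=n$ satisfies $\dist(\hat P,P)\le Cn/\beta^2$.
\end{corollary}

\begin{proof}
Condition \eqref{eq.center} implies \eqref{eq.sep}. For $Q\in\cQ$ we have $\sum_i\|w_i\|_Q^2\le\sigma^2\tr Q\le2n\sigma^2$. Hence $W\le512n/\beta^2$, and Lemma \ref{lem.det} applies.
\end{proof}

A constant $\beta$ thus suffices to classify $99\%$ of the points, for any number of clusters of any sizes. Unlike \citet{as}, we bound the total error and do not promise to recover every small cluster.

For example, take two clusters of size $n/3$ and $k-2$ clusters of size of order $n/k$, with i.i.d.\ Gaussian noise of level $s$ and $n\gg T\ge k$. The following orders of separation are required for $99\%$ accuracy.
\begin{center}
\begin{tabular}{lcc}
\hline
 & The two large clusters & Pairs with a small cluster\\
\hline
\citet{as} & $s\sqrt k$ & $sk$\\
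\citet{dklp} & $s\sqrt k$ & $s\sqrt k$\\
Corollary \ref{cor.center} & $s$ & $s\sqrt k$\\
\hline
\end{tabular}
\end{center}

The algorithm of \citet{as} is given only $X$ and $k$. With those inputs alone, the factor $\sqrt k$ is necessary, as the next proposition shows. A different non-identifiability example, for components with unequal noise levels, appears in \citet{dklp}.

\begin{proposition}\label{prop.scale}
For every even $k\ge4$, there is a matrix $X$ with two $k$-partitions at distance at least $n/3$ from each other. Each has distinct means and satisfies \eqref{eq.center} with its own $\sigma=\|X-\bar M\|$ and with $\beta=\sqrt{(k-2)/8}$. Consequently, any output based only on $X$ and $k$ has error at least $n/6$ for one of them.
\end{proposition}

\section{Discussion and Future Work}\label{sec.discussion}

Theorems \ref{thm.main} and \ref{thm.lower} determine the minimax error of subgroup identification in the ClusterSC model, up to constant factors and $O(T)$ donors. In the individual-level regime $n\gg T$, this remainder is a vanishing fraction of the donor pool. The rate depends on the size of the largest subgroup, the distortion, the rank and the signal-to-noise ratio, with no separate factor for the number of subgroups.

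Several questions remain. We do not know whether the term $\sqrt{TV}$ can be removed under two moments. By \eqref{eq.path}, it is absent whenever $\E\|E\|^2=O(s^2n)$. Our optimality claim concerns the finite-variance class, and smaller errors are possible for Gaussian mixtures \citep{lzz}.

Algorithm \ref{alg.main} uses a lower bound on the signal strength and upper bounds on the cluster sizes and the rank. The choice $N=B=n$ is always valid. Proposition \ref{prop.scale} shows that a scale is needed in the deterministic setting, but adaptation may be possible under further assumptions on the noise. The number of iterations was chosen to keep the proof short, and we have not evaluated the method empirically. Finally, our results concern donor selection. They do not sharpen the prediction bounds for the SC regression that follows it.

\appendix

\section{Useful Theorems from Prior Work}

Both results below can be found in \citet[Chapters 6 and 11]{blm}.

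\begin{theorem}[Symmetrization and contraction]\label{thm.sym}
Let $e_1,\dots,e_n$ be independent integrable random vectors, and let $\zeta_1,\dots,\zeta_n$ be independent uniform signs, independent of the $e_i$. If $\phi$ is $\Lambda$-Lipschitz and $\phi(0)=0$, then for every $D>0$,
\[
\E\sup_{\|v\|\le D}\sum_i\big(\phi(v^\top e_i)-\E\phi(v^\top e_i)\big)\le2\Lambda D\,\E\Big\|\sum_i\zeta_ie_i\Big\|.
\]
\end{theorem}

\begin{theorem}[Self-bounding functions]\label{thm.self}
Let $Z\ge0$ be a function of independent variables $e_1,\dots,e_n$. Suppose there are functions $Z_i$, with $Z_i$ not depending on $e_i$, such that $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. Then $\log\E\exp(tZ)\le(\exp(t)-1)\E Z$ for all $t\ge0$.
\end{theorem}

\section{Omitted Proofs from Section \ref{sec.theory}}\label{app.proofs}

\subsection{Proof of Lemma \ref{lem.noise}}

The first bound follows from $\sum_i\|e_i\|_Q^2=\langle E^\top E,Q\rangle\le\|E\|^2\tr Q$.

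For the expectation, let $\phi(u)=\min\{1,u^2\}$ and $D^2=2B/\rho^2$, and set
\[
H=\sup_{\|v\|\le D}\sum_i\phi(v^\top e_i).
\]
Since $\phi(tu)\le t^2\phi(u)$ for $t\ge1$, every $v\in\R^T$ satisfies
\begin{equation}\label{eq.H}
\sum_i\phi(v^\top e_i)\le\big(1+\|v\|^2/D^2\big)H .
\end{equation}
Fix the noise and $Q\in\cQ$, and draw $v\sim\mathcal N(0,Q/\rho^2)$. Then $\E_v\|v\|^2\le D^2$. A standard Gaussian exceeds $1$ in absolute value with probability more than $1/4$, so
\[
\E_v\phi(v^\top e_i)\ge\tfrac14\min\{1,\|e_i\|_Q^2/\rho^2\}.
\]
Averaging \eqref{eq.H} over $v$ and then maximizing over $Q$ gives $Z\le8H$.

The function $\phi$ is $2$-Lipschitz. Also $\E\phi(v^\top e_i)\le s^2D^2$ for $\|v\|\le D$, and $\E\|\sum_i\zeta_ie_i\|^2\le s^2nT$. Theorem \ref{thm.sym} gives
\[
\E H\le ns^2D^2+4Ds\sqrt{nT}=\nu+4\sqrt{T\nu}.
\]

For the tail bound, define $Z_i$ like $Z$ but without the $i$-th summand. If $Q$ attains the maximum in $Z$, then $0\le Z-Z_i\le\min\{1,\|e_i\|_Q^2/\rho^2\}$, and these upper bounds sum to $Z$. Theorem \ref{thm.self} with $t=1$ gives $\E\exp(Z)\le\exp(2\E Z)$. Markov's inequality completes the proof. \qed

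\subsection{Proof of Theorem \ref{thm.lower}}

The upper bound follows from \eqref{eq.mean}, the inequality $\sqrt{TV}\le T+V$, and $\dist\le n$. For the lower bound, we first give a criterion for a planted partition to be the latent optimum.

\begin{lemma}\label{lem.plant}
Let $y_1,\dots,y_k$ be distinct latent points, let $\ell_a=\min_{b\ne a}\|y_a-y_b\|$, and let $\varepsilon\le1/2$. Suppose a partition $P$ satisfies the following conditions.
\begin{enumerate}
\item For each $a$, at least $4L^2\Gamma^2/\ell_a^2$ units of $P_a$ have $\theta_i=y_a$.
\item Every $i\in P_a$ has $\|\theta_i-y_a\|<\ell_a/4$.
\item $\sum_i\|\theta_i-y_{z(i)}\|^2\le\varepsilon^2L^2\Gamma^2$.
\end{enumerate}
Then $\Theta$ is $\varepsilon$-separated at level $\Gamma$, and $P$ is its unique optimal $k$-means partition.
\end{lemma}

\begin{proof}
The open balls of radii $\ell_a/2$ around the $y_a$ are disjoint. Any $k-1$ centers miss one of them, and so cost at least $L^2\Gamma^2$ by Condition 1. Condition 3 gives $\Delta_k^2(\Theta)\le\varepsilon^2L^2\Gamma^2\le L^2\Gamma^2/4$.

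By Condition 1 again, an optimal set of $k$ centers has a center within $\ell_a/4$ of each $y_a$. This accounts for all $k$ centers. A unit of $P_a$ is at distance less than $\ell_a/2$ from the center near $y_a$. Its distance from the center near any other $y_b$ exceeds $\|y_a-y_b\|-\ell_a/4-\ell_b/4\ge\ell_a/2$. An optimal partition assigns each unit to a nearest center, so it equals $P$.
\end{proof}

\textbf{Common layout.} Put
\[
u=\lfloor N/8\rfloor,\qquad K=2\lfloor n/N\rfloor,\qquad\lambda=2\Gamma/\sqrt u .
\]
Then $u\ge N/16$, $2\le K\le k$, and $n/16\le Ku\le n/4$. Call $K$ of the clusters \emph{active}.

Each construction has $f\le Ku/2$ \emph{free} units, whose labels vary between instances. The other $n-f$ units are \emph{anchors}. They have fixed labels and sit at the point $y_a$ of their cluster. Give each active cluster at least $u$ anchors, each other cluster at least one, and no cluster more than $\lceil N/2\rceil$. This is possible because $Ku+k\le n-f\le k\lceil N/2\rceil$.

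A labeling $z$ of the free units is \emph{admissible} if it uses only active clusters and gives each at most $u$ free units. The resulting partition $P^z$ has cluster sizes at most $N$. For admissible $z$ and $z'$,
\begin{equation}\label{eq.hamming}
\dist(P^z,P^{z'})\ge|\{i:z(i)\ne z'(i)\}|.
\end{equation}
Indeed, we can pair each such $i$ with a distinct anchor of cluster $z(i)$ and apply the pairing bound.

Below we arrange active clusters in groups. The groups, and all clusters that belong to no group, are centered along the first coordinate axis. We place them so far apart that Condition 1 holds for every ungrouped cluster, and that the nearest neighbor of each grouped cluster lies in its own group.

\textbf{The distortion term.} Take $E=0$ and $f=\min\{\lfloor uL^4\varepsilon^2/4\rfloor,Ku/2\}$. Group the active clusters into $K/2$ pairs, and give each pair at most $u$ free units. All signals are multiples of $\bb_1$. In a pair centered at $o$, the anchors have first coordinates $o-\lambda$ and $o+\lambda$, and the free units have first coordinate $o$. Let $z$ assign every free unit to the left cluster of its pair, and let $z'$ assign it to the right cluster.

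To realize $z$, take $g(\theta)=\psi(\theta)\bb_1$, where $\psi$ is an increasing piecewise linear bijection of $\R$. Let $\psi^{-1}$ have slope $1/L$ on each interval $[o-\lambda,o]$, slope $L$ on each interval $[o,o+\lambda]$, and slope $1$ elsewhere. To realize $z'$, exchange the slopes $1/L$ and $L$. Both maps are $L$-bilipschitz.

In either instance, each active cluster has $\ell_a=\lambda(L+1/L)$, so $u\ell_a^2\ge4L^2\Gamma^2$. Each free unit is at latent distance $\lambda/L$ from its anchors, and $\lambda/L<\ell_a/4$ because $L\ge2$. The sum in Condition 3 is $f\lambda^2/L^2\le\varepsilon^2L^2\Gamma^2$. By Lemma \ref{lem.plant}, both instances belong to $\mathcal C$.

The two instances have the same data, and $\dist(P^z,P^{z'})\ge f$ by \eqref{eq.hamming}. The triangle inequality gives
\begin{equation}\label{eq.lb1}
\mathcal R^*\ge f/2\ge c\min\{n,NL^4\varepsilon^2\}-\tfrac12 .
\end{equation}

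\textbf{The noise term.} Let $h=\min\{r,K/2\}$ and $Y=\{\pm\lambda\bb_1,\dots,\pm\lambda\bb_h\}$. Form $\lfloor K/(2h)\rfloor$ groups of $2h$ active clusters. In the group centered at $o\bb_1$, index the clusters by $y\in Y$, and give every unit of cluster $y$ the signal $o\bb_1+y$. Each group receives $hu$ free units, so $Ku/4\le f\le Ku/2$.

Take $g(\theta)=\theta/L$ on $\R^T$. The signal has rank at most $h\le r$. Each grouped cluster has $\ell_a\ge L\lambda$, and the sum in Condition 3 is zero. So Lemma \ref{lem.plant} applies to every admissible labeling. Let the noise entries be i.i.d., equal to $\lambda$ and to $-\lambda$ with probability $p/2$ each and to $0$ otherwise, where
\[
p=\min\{s^2/\lambda^2,\ 1/(2h)\}.
\]
Their variance is at most $s^2$.

Draw $z$ uniformly from the admissible labelings that keep each free unit in its own group. Fix a free unit $i$, and reveal all other labels. The other $hu-1$ free units in its group fill at most $h-1$ clusters to capacity. Hence $z(i)$ is conditionally uniform on a set $Y'\subseteq Y$ of size $q\ge h+1$. Given the other labels, only the first $h$ coordinates of $x_i$ carry information about $z(i)$.

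For distinct $y,y'\in Y'$, consider the event that $z(i)=y$ and that $e_i$ agrees with $y'$ on the first $h$ coordinates. These events are disjoint for different ordered pairs $(y,y')$. Each has conditional probability $\pi/q$, where
\[
\pi=\tfrac p2(1-p)^{h-1}\ge p/4 .
\]
The events for $(y,y')$ and $(y',y)$ have different labels, but both produce the observation $o\bb_1+y+y'$ on those coordinates. Every rule for guessing $z(i)$ therefore errs with probability at least
\[
\binom q2\frac\pi q\ge\frac{ph}{8}.
\]

Given any estimator $\hat P$, let $\hat z$ be an admissible labeling minimizing $\dist(\hat P,P^{\hat z})$. By \eqref{eq.hamming} and the triangle inequality, $\hat z$ and $z$ differ on at most $2\dist(\hat P,P^z)$ units. Thus $\mathcal R^*\ge fph/16$. We have $f\ge n/64$ and $hu\ge B/32$, while $ph=\min\{s^2hu/(4\Gamma^2),1/2\}$. Therefore
\begin{equation}\label{eq.lb2}
\mathcal R^*\ge c\min\{n,V\}.
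\end{equation}
Averaging \eqref{eq.lb1} and \eqref{eq.lb2} proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop.kmeans}}

Take $\mu_a$ and $\gamma$ from Lemma \ref{lem.rep}. Let $\bar M$ have rows $\mu_{z(i)}$, so that $\rank(\bar M)\le q$. Put $\tilde M=\HSVT(X;q)$ and $Y=\tilde M-\bar M$, which has rank at most $2q$. Expanding $\|X-\tilde M\|_F^2\le\|X-\bar M\|_F^2$ gives
\[
\|Y\|_F^2\le2\langle X-\bar M,Y\rangle\le2\big(\|M-\bar M\|_F+\sqrt{2q}\,\|E\|\big)\|Y\|_F .
\]
Let $\hat M$ be the matrix whose $i$-th row is the fitted center of unit $i$. Since $\bar M$ has $k$ distinct rows, $\|\hat M-\tilde M\|_F\le\sqrt\alpha\|Y\|_F$. Hence
\[
U:=\|\hat M-\bar M\|_F^2\le C\alpha\big(L^4\varepsilon^2\Gamma^2+q\|E\|^2\big).
\]

By \eqref{eq.sep}, the open balls of radii $\gamma/(2\sqrt{n_a})$ around the $\mu_a$ are disjoint. A cluster whose ball contains no fitted center contributes at least $\gamma^2/4$ to $U$. So at most $4U/\gamma^2$ balls are empty. There are $k$ balls and at most $k$ centers, so at most $4U/\gamma^2$ balls contain two or more centers. Remove the clusters of both kinds, which hold at most $8NU/\gamma^2$ units.

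In the remaining clusters, a unit assigned to a center outside its own ball contributes at least $\gamma^2/(4N)$ to $U$. Remove these units too; there are at most $4NU/\gamma^2$ of them. The two partitions now coincide, so $\dist(\tilde P,P^\Theta)\le12NU/\gamma^2$. \qed

\subsection{Proof of Proposition \ref{prop.fail}}

Let half of the units have $\theta_i=1$ and half have $\theta_i=-1$, and let $m_i=\theta_i\bb_1$. We may take $L=r=1$, $\varepsilon=0$, $\Gamma^2=n$ and $N=B=n/2$. Let each noise entry equal $10\sqrt{\alpha n}$ and $-10\sqrt{\alpha n}$ with probability $1/(2nT)$ each, and $0$ otherwise. Then $s^2=100\alpha/T$ and $V=50\alpha n/T$, so \eqref{eq.mean} gives the first claim.

With probability $(1-1/(nT))^{nT-1}\ge1/e$, exactly one noise entry is nonzero. On this event, let $\tilde M=\HSVT(X;q)$. Its rows are orthogonal projections of the rows of $X$, so the $n-1$ noiseless rows have norm at most $1$. Since $\|\tilde M\|_F\ge\|X\|\ge9\sqrt{\alpha n}$, the remaining row has norm at least $8\sqrt{\alpha n}$.

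The partition that isolates this row costs at most $n$. Any partition that groups it with another row costs at least $49\alpha n/2$. So every $\alpha$-approximate partition isolates it and puts all other units together. The pairing bound gives error at least $n/2-1$. \qed

\subsection{Proof of Proposition \ref{prop.scale}}

Let $J=k-2$ and $n_0=J(J+1)$. The rows of $X$ are $J+1$ copies of each of $\pm\bb_1,\dots,\pm\bb_{J/2}$, together with $n_0$ copies of each of the two points $(2\pm n_0^{-1/2})\bb_{J/2+1}$. Thus $n=3n_0$.

The first partition groups equal rows. It has $k$ clusters and $X=\bar M$, so it satisfies \eqref{eq.center} for every $\beta$.

The second partition merges the two large clusters. It also moves one copy of each of $\pm\bb_1,\dots,\pm\bb_{J/2}$ into a new cluster, whose mean is $0$. It has $k$ clusters of size at least $J$, and their means are at least $1$ apart. For this partition $(X-\bar M)^\top(X-\bar M)=2I$, so $\sigma=\sqrt2$ and \eqref{eq.center} holds with $\beta=\sqrt{J/8}$.

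Pairing the units of one large cluster with those of the other shows that the two partitions are at distance at least $n_0=n/3$. The last claim follows from the triangle inequality. \qed

\end{document}
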